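# Quantized synchronization ratio of coupled active rotator networks subject to weak white noises

Claude

*Autonomous unpublished manuscript*

## Abstract

The synchronization ratio $\sigma$, which Hasegawa introduced within a dynamical mean-field approximation (DMA), is the long-time correlation coefficient of two unwrapped phases in a network of $N$ noisy active rotators. Its weak-noise limit is determined here, without any closure, for identical excitable rotators with attractive global sine coupling. Outside a countable set of values of the drive, the limit equals $1-1/(Nn^2+2n+1)$ with $n\in\{0,1,\dots,\infty\}$, and $n$ is a non-decreasing function of the drive. For $N=2$ and for all sufficiently large $N$, only the steps 0 and 1 are present. For large $N$ the coupling at which the limit switches is located up to a bounded error. For $N=3$, each of the values $0,\ 5/6,\ 16/17,\ 33/34,\dots$ is taken on a non-empty open set of parameters. The results are compared with those of DMA.

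## I. INTRODUCTION

Weak noise makes excitable elements fire, and coupling decides whether they fire together. A standard model of this competition is the active rotator (AR) network of Shinomoto and Kuramoto [1]. For $N=\infty$ it has been studied by the Fokker–Planck equation [1], by Gaussian closure [2] and by invariant manifolds [3]. For finite $N$, Hasegawa [4] derived closed approximate equations for the variance $\gamma$ of a local phase and the variance $\rho$ of the global phase. From these he formed a synchronization ratio $\sigma$, equal to 0 for independent rotators and to 1 for rigidly locked ones. In the stationary state of his DMA, $\sigma$ varies smoothly with the parameters.

We ask which values this ratio takes in the network itself when the noise is weak. The answer is a discrete set. The spread of the unwrapped phases is built from rare firing events. In a typical event either all rotators fire once, or one rotator fires $n+1$ times and each of the others $n$ times.

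Several parts of this picture have precedents. The change from individual to synchronous escape is known for coupled bistable units [5,6], as are transitions caused by saddle connections and by an exchange of the lowest saddle [6]. Diffusion matrices in tilted periodic potentials have been computed from hopping models with prescribed jumps [7]. Ermentrout and Rinzel [8] found echoes with $n+1$ and $n$ spikes in a stimulated pair of excitable cells, and traced them to an unstable periodic orbit. Our bursts are echoes of this kind, between one rotator and the rest of the network. To our knowledge, the jumps that noise selects in the AR network, their ordering in the drive, and the resulting correlations have not been determined before.

Section II reduces the weak-noise limit to the fate of one orbit of a planar flow. Section III gives the phase diagram and its dependence on $N$. Section IV compares the results with DMA, and Sec. V concludes. The longer derivations are in four appendices.

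## II. WEAK-NOISE THEORY

### A. Basic formulation

The network is
$$\dot\phi_i=c-a\sin\phi_i+\frac wN\sum_j\sin(\phi_j-\phi_i)+\xi_i(t),\qquad \phi_i(0)=0, \tag{1}$$
with Gaussian white noises, $\langle\xi_i(t)\xi_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. Throughout, $N\ge2$, $0<c<a$ and $w>0$. The phases are unwrapped, so that $\phi_i/2\pi$ counts net firings. We put
$$\alpha=\arcsin\frac ca,\qquad \kappa=\sqrt{a^2-c^2},\qquad \Delta=2\kappa-c(\pi-2\alpha),\qquad m=1-\frac2N .$$
Here $\Delta$ is the barrier of an isolated rotator.

Let $\Phi=N^{-1}\sum_i\phi_i$, $\gamma=\operatorname{Var}\phi_1$ and $\rho=\operatorname{Var}\Phi$. The ratio $\sigma$ of Ref. [4] is the time average of
$$s(t)=\frac{\rho/\gamma-1/N}{1-1/N}=\frac{\operatorname{Cov}(\phi_1,\phi_2)}{\operatorname{Var}\phi_1}. \tag{2}$$
For a non-degenerate diffusion with smooth periodic drift, $t^{-1}\operatorname{Cov}\phi(t)$ tends to a positive definite matrix $\Sigma$, which is also the covariance in the central limit theorem [9]. Hence $\sigma=\Sigma_{12}/\Sigma_{11}$.

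With $z=N^{-1}\sum_j e^{i\phi_j}$, the drift in Eq. (1) is $-\nabla E$, where
$$E=-\sum_i\big[c(\phi_i-\alpha)+a(\cos\phi_i-\cos\alpha)\big]+\frac{wN}2(1-|z|^2). \tag{3}$$
Write $\mathbf 1=(1,\dots,1)$ and $L=\alpha\mathbf 1$. The points of $L+2\pi\mathbb Z^N$ are called *rest states*. The word *orbit* always refers to the noiseless flow.

**Lemma 1.** *Almost every orbit converges to a rest state.*

The density used below is that of Taga and Nakao [10], and the use of an expanding density follows Rantzer [11]. A related classification of attractors is given in Ref. [12].

*Proof.* The drift is $b_i=c+\operatorname{Im}(He^{-i\phi_i})$ with $H=a+wz$. Put $h_i=\operatorname{Re}(He^{-i\phi_i})$. Label distinct phases in cyclic order, with gaps $g_i$, and let $\psi=\prod_i1/\sin(g_i/2)$. Then
$$\frac d{dt}\ln\sin\frac{g_i}2=-\frac{h_i+h_{i+1}}2,\qquad \operatorname{div}b=w-\sum_ih_i,\qquad \operatorname{div}(\psi b)=w\psi . \tag{4}$$
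So the flow on the torus multiplies the measure $\psi\,d\phi$ by $e^{wt}$.

Start from a compact set of distinct configurations. By Eq. (4), all gaps at time $t\ge1$ exceed $e^{-Ct}$. The configurations with all gaps in $[e^{-Ct},2\pi-\varepsilon]$ have measure $O(t^N)$, so their preimages have measure $O(t^Ne^{-wt})$. By the Borel–Cantelli lemma, the largest gap tends to $2\pi$ on almost every orbit.

The limit set then lies on the synchronous circle. It either contains the sink or consists of the unstable equilibrium alone. The latter happens only on a null set, by the center-stable manifold theorem. ∎

### B. Various quantities

**Two-cluster states.** Take $\phi=(x,y,\dots,y)$ with $x=u+v$ and $y=u-v$. The strip $0\le v\le\pi$ is invariant and carries the vector field $V$ given by
$$\dot u=c-a\sin u\cos v-mw\sin v\cos v,\qquad \dot v=-(a\cos u+w\cos v)\sin v . \tag{5}$$
It satisfies
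$$\operatorname{div}(V/\sin^2v)=w/\sin^2v . \tag{6}$$
Hence no non-empty forward-invariant open set has compact closure in the open strip, even when $u$ is taken modulo $2\pi$.

The edges are invariant and contain the rest states $L_j=(\alpha+2\pi j,0)$ and $U_j=(\alpha+\pi+2\pi j,\pi)$, with $L_0=L$. These are separated by copies of the synchronous saddle $(\pi-\alpha)\mathbf 1$. That point has energy $N\Delta$, and growth rates $\kappa$ along $\mathbf 1$ and $\kappa-w$ across it.

Interior equilibria satisfy
$$a\cos u=-w\cos v,\qquad a\sin u=c/\cos v-mw\sin v . \tag{7}$$
Modulo $2\pi$ they correspond to the non-zero roots $T=\tan v$ of
$$f(T)\equiv(cT-mw)^2+\frac{(1-m^2)w^2}{1+T^2}=\kappa^2 . \tag{8}$$
Their Jacobian is
$$\begin{pmatrix}w\cos^2v& cT-mw\cos^2v\\ cT-mw\sin^2v& w\sin^2v\end{pmatrix}, \tag{9}$$
with trace $w$ and determinant $-Tf'(T)/2$.

Since $f'(T)/T$ increases for $T>0$, at most one positive root has $f'>0$, and any smaller positive root is then a source. The root with $f'>0$ obeys $cT>mw$ and gives a saddle
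$$S=(u_S,v_S),\qquad \pi/2<u_S<\pi,\quad 0<v_S<\pi/2 .$$
We write $S_k=S+(2\pi k,0)$. At $S$ the matrix (9) has positive entries. So one unstable branch, $W$, enters the region $Q=\{u>u_S,\ v>v_S\}$, and the other, $W^-$, leaves in the opposite direction.

**Barrier.** Let $B$ be the infimum of $\max E$ over paths from $L$ to another rest state. Let $K$ be the component of $\{E<B\}$ that contains $L$. A *gate* is a point of $\partial K$ that is a limit of points of $\{E<B\}\setminus K$. Put $w_b=\sup\{w:B<N\Delta\}$.

**Lemma 2** (Appendix A). *The function $w_b(c)$ is positive, non-increasing, and takes each finite value at most once. For $w>w_b$, the only gate is $(\pi-\alpha)\mathbf 1$. For $w<w_b$, $S$ exists, $B=E(S)<N\Delta$, and the gates are the $N$ permutations of $S$. In both cases the gates are hyperbolic, with one unstable direction.*

**Burst number.** What follows an escape over $S$ is decided by $W$.

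**Lemma 3** (Appendix B). *Let $w<w_b$.*

1. *$W^-$ ends at $L$.*
2. *Either $W$ stays in $Q$, or it returns to the line $v=v_S$ between $S$ and $S_1$ and then ends at $L_1$.*
3. *If all equilibria of $V$ are hyperbolic, $W$ converges to one of them.*
4. *For fixed $N,a,w$ and all $c$ outside a countable set, $W$ ends at $L_1$ or at some $U_n$ with $n\ge0$.*

The *burst number* is defined to be $n$ if $w<w_b$ and $W$ ends at $U_n$. It is defined to be $\infty$ if $w>w_b$, or if $w<w_b$ and $W$ ends at $L_1$. The jump vector $J$, in units of $2\pi$, is listed in Table 1.

**Synchronization ratio.** The jump vector determines $\sigma$.

**Lemma 4** (Appendix C). *Whenever the burst number $n$ is defined,*
$$\lim_{D\to0}\sigma=\frac{(\sum_iJ_i)^2-|J|^2}{(N-1)|J|^2}=\sigma_n\equiv1-\frac1{Nn^2+2n+1},\qquad\sigma_\infty=1. \tag{10}$$

| Event | $n$ | $J$, up to permutation | $\lim_{D\to0}\sigma$ |
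|---|---|---|---|
| single spike | $0$ | $(1,0,\dots,0)$ | $0$ |
| burst | $1,2,\dots$ | $(n+1,n,\dots,n)$ | $\sigma_n$ |
| collective spike | $\infty$ | $(1,\dots,1)$ | $1$ |

**Table 1.** The three types of firing events.

## III. RESULTS

### A. Phase diagram

**Theorem 1.** *Fix $N\ge2$, $a>0$ and $w>0$. There are thresholds $0=c_0\le c_1\le c_2\le\cdots$, with limit $c_\infty<a$, such that for all $c\in(0,a)$ outside a countable set,*
$$\lim_{D\to0}\sigma=\begin{cases}\sigma_n,& c_n<c<c_{n+1},\\ 1,& c>c_\infty .\end{cases}$$

*Proof.* By Lemmas 2 and 3, the burst number is defined outside a countable set. It equals $\infty$ for $c$ near $a$, because Eq. (8) then has no root for couplings near $w$. By Lemma 4, it remains to show that the burst number is non-decreasing.

Let $c<\tilde c$ have burst numbers $n$ and $\tilde n<\infty$. A tilde marks objects belonging to $\tilde c$. By Lemma 2, the saddle $S(c')$ exists for all $c'\in[c,\tilde c]$. At this saddle,
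$$\partial_c(f-\kappa^2)=2T(cT-mw)+2c>0 .$$
So these saddles form an arc $\Gamma$ that runs down and to the right from $S$ to $\tilde S=(\tilde u,\tilde v)$. At the point $S(c')$, the field for the drive $c$ is $V=(c-c',0)$.

If $n<\infty$, put $\hat W=W$. Otherwise, let $\hat W$ follow $W$ until it returns to $v=v_S$, run horizontally to $S_1$, and repeat periodically to the right. The horizontal pieces are crossed downward by $V$. In both cases $v\ge v_S$ on $\hat W$.

The vertical segment below $\tilde S$, the arc $\Gamma$ and $\hat W$ together cut the strip. The orbit $\tilde W$ starts on the right of this cut. It stays in $\{u>\tilde u,\ v>\tilde v\}$, so it can reach the cut only on $\hat W$.

Suppose that it first does so at $P$. Then $\tilde W$ from $\tilde S$ to $P$, $\hat W$ from $P$ back to $S$, and $\Gamma$ bound a region $\Omega$ counterclockwise. The outward flux of $V$ through $\hat W$ is non-positive, and $V=\tilde V-(\tilde c-c,0)$. Equation (6) and Green's formula give
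$$w\iint_\Omega\frac{du\,dv}{\sin^2v}\le\int_{\tilde v}^{v_S}\frac{c'(v)-c}{\sin^2v}\,dv-\int_{\tilde v}^{v_P}\frac{\tilde c-c}{\sin^2v}\,dv<0, \tag{11}$$
because $v_P\ge v_S$. This is impossible.

Thus $\tilde W$ stays on the right of the cut. Since it ends on the upper edge, $n$ is finite and $n\le\tilde n$. ∎

### B. Network-size ($N$) dependence

Some of the steps in Theorem 1 may be empty. Which ones occur depends on $N$.

**Theorem 2.**

*(a) For $N=2$, the burst number is $0$ or $\infty$ whenever it is defined.*

*(b) For $N\ge3$,*
$$\frac{N\Delta}2\le w_b\le\frac{N\Delta}2+\frac{\pi cN}{2(N-2)} . \tag{12}$$

*(c) There is an absolute constant $N_0$ such that, for $N\ge N_0$ and all $0<c<a$, the limit of $\sigma$ is $0$ for every $w<w_b$ and $1$ for every $w>w_b$. The same holds whenever*
$$N\ge2+\frac{\pi c}{2(a-c)-\Delta}. \tag{13}$$

*(d) For $N=3$, every burst number $0,1,2,\dots,\infty$ occurs on a non-empty open set of parameters $(a,c,w)$.*

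*Proof of (a).* For $m=0$, the map $(u,v)\mapsto(u+\pi,\pi-v)$ preserves $V$. Suppose the unstable manifold of $S$ joins $L_0$ to $U_n$. Its image joins $U_0$ to $L_{n+1}$. For $n\ge1$ the two curves would cross, which is impossible.

*Proof of (b).* On the strip, the last term of Eq. (3) is $2w(1-1/N)\sin^2v$. Hence $dE(S)/dw=2(1-1/N)\sin^2v_S$, and $E(S)=\Delta$ at $w=0$. It follows that $\int_0^w\sin^2v_S\,dw\le N\Delta/2$ for $w\le w_b$, with equality at $w_b$. Since $\tan v_S>mw/c$,
$$\frac{mw}c-\arctan\frac{mw}c\le\frac{mN\Delta}{2c}\qquad(w\le w_b). \tag{14}$$
These two relations give Eq. (12).

*Proof of (c).* We must show that $W$ ends at $U_0$ for $w<w_b$. We use
$$\dot y=c-a\sin y+\omega\sin2v,\qquad \omega=w/N .$$
By this formula and Eq. (7), any equilibrium with $\pi/2<v<\pi$ has $\sin y<c/a$ and $\cos y<0$.

First let $\omega<a-c$. Then $\dot y<0$ on $y=\pi/2$. By continuity from $w=0$, we have $y<\pi/2$ at $S$, and hence along $W$. So $W$ cannot end at $L_1$, and it stays in the bounded set $Q\cap\{y<\pi/2\}$. Its only possible limit there is $U_0$.

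Next, with $\beta=\pi/2-\alpha$,
$$2(a-c)-\Delta=2a\int_0^\beta(1-t)\sin t\,dt>0 .$$
By Eq. (12), condition (13) gives $w_b\le N(a-c)$, so the preceding case applies. The right side of (13) stays bounded unless $c/a\to1$.

Suppose now that no $N_0$ exists. Set $a=1$ and take counterexamples with $N\to\infty$. Then $c\to1$ and $\omega\ge1-c\ge\kappa^2/2$. Since $\Delta=O(\kappa^3)$, the right side of Eq. (14) is $O(N\kappa^3)=O(w\kappa)$. This forces $w\to0$ and $w^3=O(N\kappa^3)$. Therefore
$$\omega=o(\kappa),\qquad w\omega=o(\kappa^2).$$

Put $\chi=\cot v$, $\eta=-a\cos y$ and $Z=\eta+\omega\ln(1+\chi^2)$. Equation (5) gives, exactly and for any $a$,
$$\dot\chi=(w-\eta)\chi-a\sin y,\qquad \dot Z=\frac{(\eta^2-\kappa^2)\,a\sin y}{c+a\sin y}+2\omega(w-\eta)\cos^2v . \tag{15}$$
On $y=\pi/2$ we have $\dot y<0$ unless $0<\chi<\chi_0\equiv4\omega/\kappa^2$. An equilibrium on this line would have $\chi=1/w$, whereas $w\chi_0\to0$. So again $y<\pi/2$ at $S$. As $W$ does not end at $U_0$, it must reach $y=\pi/2$, at some $\chi_1\in(0,\chi_0)$.

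From then on, as long as $|\chi|\le\chi_1$ and $Z$ has changed by at most $10\omega$,
$$|\eta|\le\omega\Big[10+\ln\frac{1+\chi_1^2}{1+\chi^2}\Big].$$
Consequently $\eta=o(1)$, $\dot\chi=-1+o(1)$ and $\int\eta^2\,|d\chi|=O(\omega^2\chi_1)$. By Eq. (15), $Z$ then changes by at most $2\chi_0\kappa^2(1+o(1))<10\omega$. So $W$ reaches $\chi=-\chi_1$ with $|\eta|\le10\omega<\kappa$.

It is now inside $\{v\ge\pi/2,\ 0\le y\le\pi-\alpha\}$. This set is forward invariant, since $\dot v=\sin y$ on $v=\pi/2$, $\dot y>0$ on $y=0$, and $\dot y\le c-\sin y$ throughout. The last inequality also excludes convergence to the edge saddle. Hence $W$ ends at $U_0$, a contradiction.

*Proof of (d).* Here $m=1/3$. Since $E(S)$ increases with $w$, we have $w<w_b$ whenever $S$ exists for all couplings up to $w$ and $E(S)<N\Delta$.

This criterion applies at $w=\kappa$. Indeed, $S$ exists for $0<w\le\kappa$, because $f(0)\le\kappa^2$ and $f'(0)<0$. At $w=\kappa$, follow the curve $\dot v=0$ from $S$ down to $(\pi-\alpha,0)$. It contains no further equilibrium, and $\dot u\simeq-m\kappa v$ near its end, so $\dot u<0$ along it. There $\nabla E=-\dot u\,\mathbf 1$, and $\Phi=u-mv$ increases. Thus $E(S)<N\Delta$, and $w_b>\kappa$.

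Consider the parameter region
$$\mathcal R=\{\kappa<w<w_b,\ \ c>2w/3\}.$$
In $\mathcal R$, for $T\le0$,
$$f(T)\ge w^2+|T|\big(\tfrac23cw-\tfrac49w^2\big)>\kappa^2 .$$
So all equilibria are hyperbolic, and the only saddles are the $S_k$ and those on the edges.

At $c=3a/5$, with $w$ slightly above $\kappa=4a/5$, we have $\omega<a-c$, so the burst number is $0$. Appendix D gives a point of $\mathcal R$, with $c/a$ near 1, where the burst number is $\infty$. Join the two points in $\mathcal R$ by a path that runs just above the curve $w=\kappa$.

Suppose that some $n\ge1$ is missed on this path. Let $I$ be the set of its points at which $W$ ends on the upper edge, strictly to the left of $U_n$. We show that $I$ is open and closed.

Convergence to a sink is an open condition. If $W$ ends at an edge saddle, then for nearby parameters it ends at that saddle or at an adjacent sink, and $U_n$ is excluded. So $I$ is open.

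Along a convergent sequence in $I$, the drop of $E$ on $W$ is bounded. The orbits are therefore uniformly bounded (Appendix A). A subsequence converges to a chain of orbits from $S$ to a point of the upper edge on the left of $U_n$. The first link is the limiting $W$. If it ended at $L_1$, the chain would stop there. If it ended at some $S_k$, all later links would be translates of $W$ or $W^-$, and none would reach the upper edge. So it ends on that edge, and on the left of the sink $U_n$. Thus $I$ is closed.

Hence $I$ is the whole path, which contradicts the value $\infty$ at its end. Every $n$ therefore occurs, and each persists under small changes of the parameters. ∎

## IV. DISCUSSIONS

For $D\to0$, the stationary solution of DMA, Eqs. (37)–(39) of Ref. [4], gives
$$\sigma_{\rm DMA}=\frac{w}{w+N\kappa}. \tag{16}$$
This is also the stationary correlation of Eq. (1) linearized at $L$. DMA is therefore exact when $D\to0$ is taken before $t\to\infty$. In the opposite order, which is the one required by a time average, firing events dominate and Eq. (10) holds.

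As an example take $c=1$, $a=1.05$ and $w=1$, as in Ref. [4], so that $\Delta\simeq0.0206$. For $N=100$ we have $w<N\Delta/2$, and condition (13) holds. The exact limit is $0$, while Eq. (16) gives $0.030$. For $N=10$, Eq. (8) has no root for couplings near 1. The exact limit is $1$, while Eq. (16) gives $0.238$.

By Eq. (2), the long-time value of $\rho/\gamma$ is $1/N+(1-1/N)\sigma$. For a large fixed network under weak noise, the law $\rho/\gamma=1/N$ of independent units thus persists up to $w_b\simeq N\Delta/2$. Above $w_b$, the global phase spreads as fast as a single phase.

We have not determined which steps occur for $4\le N<N_0$, and the proof gives no numerical value of $N_0$. Nor have we computed the limit at the exceptional parameters, or the rate of convergence in $D$.

## V. CONCLUSIONS

For identical excitable ARs with attractive global coupling, the weak-noise limit of the synchronization ratio has the following properties.

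1. Outside a countable set of drives, it equals $1-1/(Nn^2+2n+1)$, where $n$ is the burst number.
2. It is a non-decreasing staircase in the drive.
3. The staircase has only the levels 0 and 1 for $N=2$ and for $N\ge N_0$. In the latter case the switch is at the coupling $w_b$ bounded in Eq. (12).
4. For $N=3$, all of the infinitely many levels occur for suitable parameters.

## APPENDIX A: DERIVATION OF LEMMA 2

**Critical points.** At a critical point, $\operatorname{Im}(He^{-i\phi_i})=-c$, so $h_i=\pm h$ with a common $h\ge0$. The phases therefore take at most two values modulo $2\pi$. A split into $k$ and $N-k$ units obeys Eq. (8) with $m=1-2k/N$. Hence there are finitely many critical points modulo $2\pi$.

The Hessian is $\operatorname{diag}(h_i)$ minus the positive semidefinite matrix $(w/N)[\cos(\phi_i-\phi_j)]$. A non-synchronous critical point with $k$ minus signs thus has at least $k\ge1$ negative eigenvalues. For $k=1$ it is a permuted translate of an equilibrium of the strip with $\tan v=h/c>0$, and its eigenvalues transverse to the strip equal $h>0$. Conversely, every equilibrium with $T>0$ is of this type. By Eq. (9), it has exactly one negative eigenvalue when $f'(T)\ge0$, and two otherwise.

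In particular, rest states are the only local minima of $E$. Since the trace in Eq. (9) is positive, they are also the only local minima within the strip.

**Bounded orbits.** Along an orbit, the drop of $E$ equals $\int|\nabla E|^2dt$. A bound on the drop therefore bounds the time spent outside small disjoint balls around the critical points. It thus bounds the diameter of the orbit, locally uniformly in the parameters.

By Lemma 1, almost all points of $K$ flow to a rest state, which must be $L$. Hence $K$ is bounded. It follows that $B$ is continuous in the parameters: a fixed path gives an upper bound, and $\partial K$ gives a lower bound.

**Gates.** A gate exists. Otherwise $\{E\le B\}$ would coincide with $\bar K$ near $\bar K$. Then $E>B$ on the boundary of a thin neighborhood of $\bar K$, contrary to the definition of $B$.

A gate is a critical point. By the Morse splitting lemma, every nearby point of $\{E<B\}$ can be joined within this set to a small sphere in the negative eigenspace. At a gate this sphere must be disconnected. So there is exactly one negative eigenvalue, and exactly one of the two descending directions leads into $K$.

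A synchronous gate is therefore adjacent to $L$ along the diagonal. The diagonal path gives $B\le N\Delta$, so this gate is $(\pi-\alpha)\mathbf 1$ and $B=N\Delta$.

**The case $w<w_b$.** The barrier is non-decreasing and Lipschitz in $w$, and equals $\Delta$ at $w=0$. So $w_b>0$, and $B<N\Delta$ exactly for $w<w_b$. In this open parameter set, Eq. (8) must have a positive root with $f'\ge0$. A double root would disappear on increasing $c$, since $\partial_c(f-\kappa^2)>0$ there. Hence $S$ exists.

Every gate is a permutation of some $S+2\pi\mathbf j$, so $B-E(S)\in2\pi c\,\mathbb Z$. This difference is continuous and vanishes at $w=0$. Thus $B=E(S)$ and $\sum_ij_i=0$.

The strip through this gate meets $K$. Minimizing $E$ over its intersection with $\bar K$ yields a rest state, which must be $L$. So $-\mathbf j$ has the form $(l,\dots,l)$ or $(l+1,l,\dots,l)$, and therefore $\mathbf j=0$.

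**The case $w>w_b$.** Through a gate there is a path from $L$ to another rest state on which $E<B$ except at the gate. If the gate were non-synchronous, any decrease of $w$ would bring the maximum on this path below $N\Delta$. This contradicts $w>w_b$.

So the gate is synchronous, and having one negative eigenvalue requires $w\ge\kappa$. As this holds for all $w>w_b$, we have $w>\kappa$, and the gate is hyperbolic.

**Dependence on $c$.** Put $\vartheta=\pi-u_S$. Equation (7) gives
$$\sin\alpha=\sin\vartheta\cos v_S+m\cos\vartheta\sin v_S<\sin(\vartheta+mv_S).$$
Hence $\Phi_S=u_S-mv_S<\pi-\alpha$, and for $w<w_b$,
$$\partial_c(N\Delta-B)=-N(\pi-\alpha-\Phi_S)<0 . \tag{A1}$$
The inequality $B<N\Delta$ thus persists as $c$ decreases, so $w_b$ is non-increasing.

Suppose that $w_b=w_0<\infty$ on an interval of $c$. As $w\uparrow w_0$, the right side of Eq. (A1) can approach zero only if $v_S$ does, which requires $\kappa=w_0$. Integrating over the interval and using Fatou's lemma gives $B<N\Delta$ at its left end for $w=w_0$. This is a contradiction. ∎

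## APPENDIX B: DERIVATION OF LEMMA 3

We first note that
$$\dot u>0\quad\text{on }\{u=u_S,\ v>v_S\}. \tag{B1}$$
For $v\ge\pi/2$ this is clear from Eq. (5). For $v_S\le v<\pi/2$, the quantity $\dot u/\cos v$ vanishes at $v_S$ and has derivative $(c\tan v-mw\cos^2v)/\cos v>0$.

**Part 1.** On the line $v=v_S$,
$$E=-N\,(cu+a\cos u\cos v_S+am\sin u\sin v_S)+\text{const}.$$
This is a tilted sinusoid with critical points at all $S_k$. Any point of the line with $u>u_S$ and $E<B$ is therefore joined along the line, within $\{E<B\}$, to some $S_k$ with $k\ge1$. That saddle is joined to $L_k$ through $K+2\pi k\mathbf 1$. So the point is not in $K$.

A point of the line with $u<u_S$ and $\dot v\ge0$ has $\cos u\le\cos u_S<0$. It then has $\sin u\le\sin u_S$, so $E>B$. Thus $K$ meets the line only where $u<u_S$ and $\dot v<0$.

Together with Eq. (B1), this shows that $K\cap Q$ is forward invariant. If it were non-empty, minimizing $E$ over its closure would give a rest state in $K$ other than $L$. Hence $W$ is not in $K$, and $W^-$ is. It follows that $W^-$ stays in $v<v_S$. Its limit is not a source, and it is not an edge saddle, since $K$ would then contain two rest states. So the limit is $L$.

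**Part 2.** By Eq. (B1), $W$ can leave $Q$ only at a point $P$ of the line $v=v_S$. If $P$ lay beyond $S_1$, the arc from $S$ to $P$ would cross its own translate. So $P$ lies between $S$ and $S_1$.

Put $S^*=(2\pi-u_S,v_S)$. The flow crosses the segment $(S,S^*)$ upward and $(S^*,S_1)$ downward. The orbit through $S^*$ has a strict local maximum of $v$ there. Thus $P\in(S^*,S_1)$, and $W$ enters the region bounded by $[S,S_1]$, the lower edge, $W^-$ and its translate.

Suppose that $W$ leaves this region, necessarily at some $P'\in(S,S^*]$. Then its arc from $S$ to $P'$ and the segment $[P',S]$ enclose a forward-invariant region, contrary to Eq. (6). So $W$ stays, and converges.

The limit is not a source. It is not $S$ or the edge saddle, whose energies are at least $B$. It is not $L$, since $W\not\subset K$. It is not $S_1$, because the stable direction of the matrix (9) has negative slope and does not point into the region. Hence it is $L_1$.

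**Part 3.** Take $u$ modulo $2\pi$, and suppose that the limit set of $W$ is not a point. By the Poincaré–Bendixson theorem, it is a periodic orbit or consists of saddles and connecting orbits. It avoids the edges, since otherwise it would contain a sink. Close an arc of $W$ between two successive crossings of a transversal by a piece of that transversal. This closed curve and the limit set bound a forward-invariant open set away from the edges, contrary to Eq. (6).

**Part 4.** An interior equilibrium is non-hyperbolic only if $c$ is a critical value of $\cos v\,(a\sin u+mw\sin v)$ on the curve $a\cos u+w\cos v=0$. These data are algebraic in sines and cosines, so there are finitely many such values. We discard them, together with the value at which $\kappa=w$.

Suppose that $W$ ends at a saddle. By Part 2, $v>v_S$ along $W$. By Melnikov's formula [13], the $c$-derivative of the splitting of this connection is a non-zero multiple of
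$$\int\exp\Big(-\!\int_0^t\operatorname{div}V\Big)\,V\wedge\partial_cV\,dt .$$
Here $V\wedge\partial_cV=-\dot v$, and by Eq. (6) the weight is proportional to $e^{-wt}/\sin^2v$. So the integral is a positive multiple of
$$\int_{-\infty}^\infty e^{-wt}\frac{d\cot v}{dt}\,dt=w\int_{-\infty}^\infty e^{-wt}(\cot v-\cot v_S)\,dt<0 .$$
The boundary term at $-\infty$ vanishes because the unstable eigenvalue of $S$ exceeds the trace $w$. At $+\infty$, $\cot v$ is bounded or is $O(e^{(w-\kappa)t})$.

Thus any given compact pieces of the two invariant manifolds meet only at isolated values of $c$. Saddle connections therefore occur for countably many $c$. For the remaining $c$, $W$ ends at a sink, and Part 2 identifies it. ∎

## APPENDIX C: DERIVATION OF EQ. (10)

Let $\mathcal J$ be the set of permutations of the vector in Table 1. By Lemmas 2 and 3, the unstable manifold of each gate joins $L$ to a point of $L+2\pi\mathcal J$. Fix a small $\varepsilon>0$. Constants $C$ do not depend on $\varepsilon$ or $D$, and all estimates hold for $D$ small.

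We use the Freidlin–Wentzell lower bound [14]. On a fixed time interval, the process stays within a given distance of a path $g$ with probability at least $e^{-(I+\varepsilon)/D}$, where $I=\frac14\int|\dot g+\nabla E(g)|^2dt$. The bound is uniform in the starting point and over paths of bounded action.

**Regeneration.** Let $G\subset K$ be a ball of small radius $r$ about $L$, with $E\le\varepsilon$ on $G$. Girsanov's formula and Jensen's inequality bound the unit-time transition density on $G\times G$ from below by $e^{-Cr^2/D}$. For small $r$, the unit-time kernel from $G$ therefore dominates $e^{-\varepsilon/D}$ times the uniform law on $G$.

We apply Nummelin's splitting [15]. Whenever the process is in a translate of $G$ at an integer time, its position one time unit later is drawn, with probability $e^{-\varepsilon/D}$, uniformly from that translate. This leaves the law of the process unchanged. The cycles between such regenerations have independent, identically distributed durations $\tau$ and lattice displacements $J\in\mathbb Z^N$. The renewal central limit theorem gives
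$$\Sigma=\frac{4\pi^2}{\langle\tau\rangle}\big\langle(J-\nu\tau)(J-\nu\tau)^{\mathsf T}\big\rangle,\qquad\nu=\frac{\langle J\rangle}{\langle\tau\rangle}. \tag{C1}$$
The law of $J$ is invariant under permutations.

**Length of a cycle.** By Lemma 1 and compactness of the torus, there is a fixed integer time at which every point can be brought well inside a translate of $G$ with action at most $\varepsilon$. So a regeneration occurs within a fixed time with probability at least $e^{-3\varepsilon/D}$, from any state.

Put $t_*=e^{4\varepsilon/D}$. Since the drift is bounded, cycles with $\tau>t_*$ or $|J|>Ct_*$ contribute less than any $e^{-M/D}$ to probabilities and to first and second moments. We disregard them.

**Probability of a jump.** Let $p=\Pr(J\ne0)$. Climbing the reversed unstable branch to a gate costs action $B$, and descending the other branch costs nothing. So the process regenerates in another ball within a fixed time with probability at least $e^{-(B+C\varepsilon)/D}$. Only a bounded number of cycles fit into this time. Hence $p\ge e^{-(B+C\varepsilon)/D}$.

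Conversely, the measure $e^{-E/D}d\phi$ is invariant on $\mathbb R^N$, and the uniform law on $G$ is at most $e^{2\varepsilon/D}$ times this measure. The expected time spent within distance $\varepsilon$ of $\partial K$ before $t_*+1$ is thus at most $e^{-(B-C\varepsilon)/D}$. After hitting $\partial K$, the process stays that close for a fixed time with probability at least $1/2$. Therefore
$$\Pr(\text{hit }\partial K\text{ before }t_*)\le e^{-(B-C\varepsilon)/D}, \tag{C2}$$
and the same bound holds for $p$.

**Other jumps.** Let $A$ be the union of $\bar K$ and the closed unstable manifolds of the gates. It is compact and forward invariant. It also contains every orbit that emanates from one of its critical points. Limits of orbits starting near $A$ are thus chains of orbits within $A$, so $A$ is stable. Nearby orbits converge to critical points in $A$, so $A$ is asymptotically stable.

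The flow over some fixed time therefore maps a small neighborhood of $A$ well inside itself. By Gronwall's inequality, the noise defeats this with probability at most $e^{-\varepsilon_0/D}$, where $\varepsilon_0>0$ does not depend on $\varepsilon$. A jump outside $\mathcal J\cup\{0\}$ requires hitting $\partial K$ and then leaving a fixed neighborhood of $A$. By Eq. (C2) and the strong Markov property, its probability is at most $e^{-(B+\varepsilon_0-C\varepsilon)/D}$.

Now choose $\varepsilon$ small compared with $\varepsilon_0$ and $B$. The other jumps contribute $o(p)$ to $\langle JJ^{\mathsf T}\rangle$. The terms of Eq. (C1) that contain $\nu$ contribute $O(t_*^4p^2)=o(p)$ to the average. So $\Sigma$ is asymptotically proportional to $\sum_{J\in\mathcal J}JJ^{\mathsf T}$, which gives Eq. (10). ∎

## APPENDIX D: A COLLECTIVE SPIKE THROUGH $S$ FOR $N=3$

Take $w=3$, $\kappa^2=73/9$ and $a\to\infty$. We show that, for large $a$, these parameters lie in $\mathcal R$ and the burst number is $\infty$.

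**Limit equations.** Put $X=-a\cos x-2$, $Y=-a\cos y-1$ and $d=X-Y+1$, and let a prime denote twice the time derivative. Near $x\equiv y\equiv\pi/2$, the equations converge smoothly to
$$X'=X^2+4Y-\tfrac{73}9,\qquad Y'=Y^2+2X-\tfrac{46}9,\qquad d'=d\,(X+Y-3). \tag{D1}$$
Here $2a\tan v\to d$, and $S$ tends to $(X,Y)=(7/3,2/3)$, where $d=8/3$.

The saddle exists for all couplings up to 3, since $f(mw/c)<8<\kappa^2$. Let $e(t)=\kappa^2t-t^3/3$. Up to a constant, $2a^2E$ tends to $e(X+2)+2e(Y+1)+2d^2$. This equals $3742/81$ at $S$ and $438\sqrt{73}/81$ at the synchronous saddle. Because
$$3742^2=14002564<14004612=73\cdot438^2,$$
we have $w<w_b$ for large $a$. The other conditions for $\mathcal R$ are clear.

**Passage through a spike.** When $x$ fires, $X$ passes through infinity. Use $q=\cot v/(2a)$ and $Z=Y+\ln(q^2+1/4a^2)$, which differs from the $Z$ of Eq. (15) by a constant. By Eq. (15), for $q\ne0$ the equations converge to
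$$q'=-1+2(2-Y)q,\qquad Z'=(Y-1)^2-\tfrac19,\qquad q=1/d,\quad Z=Y-2\ln|d| . \tag{D2}$$
For small $q$ and bounded $Z$, both $dZ/dq$ and its $Z$-derivative are $O(\ln^2|q|)$, uniformly in $a$. This bound is integrable, so the solutions converge through $q=0$, and the limit of $Z$ is continuous there. With $x$ and $y$ interchanged, the same argument shows that $X-4\ln|d|$ is continuous when $y$ fires.

It thus suffices to show that the limiting orbit has $0<d<8/3$ after one spike of each kind. For large $a$, $W$ then returns to $v=v_S$, and Lemma 3 applies.

**Up to the spike of $x$.** The branch enters the invariant region $d>8/3$, $Y>2/3$. There $d'>0$ and $Y'\ge(Y-\frac23)(Y+\frac83)$. The variable $Z$ decreases only while $Y<4/3$, and then $dZ/dY\ge-\frac3{10}(\frac43-Y)$. Hence
$$Z\ge\tfrac23-2\ln\tfrac83-\tfrac1{15}>-1.37 .$$
For $d=4e^l$ with $l\ge0$, this gives $Y\ge1.4+2l$. The first fraction below increases with $Y$, so
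$$\frac{dZ}{dl}=\frac{(Y-1)^2-1/9}{d+2Y-4}\ge\frac{l^2+0.4\,l}{e^l+l-0.3}\ge\frac{(l^2+0.4\,l)\,e^{-l}}{1.28}.$$
Therefore $Z>-1.37+2.4/1.28>1/2$ at the spike. This value is finite. Indeed, $dY/dl\le2+Y/2$ gives $Y=O(e^{l/2})$, and the displayed equality then gives $Y=O(l)$.

**After the spike of $x$.** Now $d<0$. While $|d|\ge49$, we have $Y\ge\frac12+2\ln|d|$ and $|q|'\le1$. Put $Y_0=\frac12+2\ln49>8.28$. If $|d|$ comes down to 49, Eq. (D2) shows that at that moment
$$Y\ge Y_0+\frac1{49}\int_0^\infty\Big[(Y_0-1+2l)^2-\tfrac19\Big]e^{-l}\,dl>10,$$
so $X>-40$. Now $X$ increases from $-\infty$. Moreover, $Y$ cannot blow up while $X<0$, because $X'\ge4Y-9$ and $Y'\le Y^2$. Hence $X$ reaches $-40$ while $|d|>49$, that is, with $Y>10$.

From there the orbit stays above the polygon with vertices
$$(-40,10),\ (-16,10),\ (-11,11),\ (-9,12),\ (-6,15),\ (-5,17),\ (-4,20),\ (-3,24).$$
Its slopes are $k=0,\frac15,\frac12,1,2,3,4$. Substitution in Eq. (D1) gives $Y'-kX'\ge0$ at the left end of each edge. Along the edge, this quantity has $X$-derivative $2+2k(Y-X-2k)>0$. The orbit therefore reaches a point with $-40\le X\le-3$ and $Y\ge24$.

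**The spike of $y$.** At that point $\theta=X-4\ln(|Y|/24)$ is at most $-3$. It is continuous as $Y$ increases through infinity, and
$$\frac{d\theta}{dY}=\frac{X^2-73/9-4(2X-46/9)/Y}{Y^2+2X-46/9}.$$
Write $|Y|=24e^l$ with $l\ge0$. While $-3\le\theta\le0$, we have $-3\le X\le4l$. The numerator is then at most $16l^2+3$, and the denominator is at least $0.98\,Y^2$. The total increase of $\theta$ within this range is at most
$$\frac2{0.98\cdot24}\int_0^\infty(16l^2+3)\,e^{-l}\,dl=\frac{70}{23.52}<3 .$$
So $\theta$ stays negative. After the spike, $Y$ keeps increasing as long as $X\ge0$ and $Y\le-24$. Hence $X$ becomes negative by the time $Y=-24$, with $d>0$.

The region $\{X<0,\ d>0\}$ is forward invariant, and in it $d'=d(2X-2-d)<-2d$. Thus $d$ falls below $8/3$ in finite time. ∎
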